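# The Square-Root Price of ϕ-Relative Options

Claude

*Autonomous unpublished manuscript*

## Abstract

A ϕ-relative option runs inside one abstract state and stops on leaving it. This keeps behavior Markov, but an agent that moves along a boundary must choose again at every crossing. We determine how much temporal abstraction survives the restriction. Suppose that in an episodic Markov Decision Process (MDP) with horizon $H$, some $m$ options with arbitrary termination rules are near-optimal using $K$ calls. We prove that there is a state abstraction with at most $m$ abstract states, each running one of the original option policies, that has nearly the same value loss and makes $O(\sqrt{H(K\log m+\log|\mathcal S|)})$ calls from every state. For a fixed start distribution and $K\ge3$, the worst-case number of calls is $\Theta(\min\{H,\sqrt{KH\log m}\})$. In discounted MDPs the conversion can fail outright, but the same rate holds when the options follow a common policy. We also show that all levels of a hierarchy can be converted together without compounding the square root.

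## 1 INTRODUCTION

Options are useful in reinforcement learning because they last: an agent that commits to a few long behaviors has few decisions to make. This commitment is a form of memory. The same state may be visited under different options, and the agent carries on with whichever one is running.

Abel et al. (2020) remove this memory in order to combine options with state abstraction. Their *ϕ-relative options* each belong to one abstract state and stop exactly at its boundary. A deterministic abstract policy then grounds to a Markov policy, whose value loss they bound. Their analysis charges one error per option call and allows a call at every step, so it does not say whether the options last. There is reason for doubt. A thermostat needs two thresholds to avoid switching constantly, and a partition offers only one. We therefore ask:

*If a set of options achieves high value with few decisions, can it be made ϕ-relative while keeping both properties?*

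Our main contribution is a sharp answer for episodic MDPs. The conversion is always possible, and its price is a square root. Up to logarithms, options that last $H/K$ steps on average become ϕ-relative options that last $\sqrt{H/K}$ steps, and no better guarantee is possible.

We first give the conversion and two lower bounds. We then treat discounted MDPs, where the conversion fails in general but succeeds for options that share a policy. Lastly, we extend it to hierarchies of any depth.

### 1.1 Background

A finite MDP is *episodic with horizon $H$* if its state space $\mathcal S$ is split into layers $\mathcal S_1,\dots,\mathcal S_H$, every transition leads to the next layer, and the episode ends after the action in $\mathcal S_H$. Rewards are arbitrary real numbers, and $V^*$ is the optimal value function. For a start distribution $\rho$, we write $f(\rho)$ for the mean of $f$ under $\rho$.

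We are given $m$ options (Sutton et al., 1999). Option $i$ has a Markov policy $\pi_i$, which may be run at any state of a domain $U_i\subseteq\mathcal S$. The domains cover $\mathcal S$.

**Definition 1** (Schedule): *A schedule $\sigma$ selects at each time $t$ an option $I_t$ with $s_t\in U_{I_t}$, using the history and private randomness. A call occurs at the first step and whenever $I_t\ne I_{t-1}$. The expected return and expected number of calls from $s$ are $V^\sigma(s)$ and $N^\sigma(s)$.*

Schedules cover every choice of termination conditions and of a policy over options.

**Definition 2** (ϕ-Relative Option (Abel et al., 2020)): *Let $\phi$ map $\mathcal S$ to a set of abstract states. An option is ϕ-relative if its initiation set is the preimage of one abstract state and it terminates precisely outside that preimage.*

## 2 RELATED WORK

We group earlier work by the part of the problem it addresses. We know of no previous general bound, other than $H$, on the calls needed after options are made ϕ-relative.

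**State-Action Abstraction.** Policies attached to the regions of a partition were studied by Hauskrecht et al. (1998) and Parr (1998). Abel et al. (2020) bound their value loss when the choice of policy depends only on the region, and Lobel and Parr (2024) sharpen the model-based bound. These works take the partition as given, whereas we construct it.

**Interruption and Deliberation Costs.** Reconsidering the running option at each step can improve value (Sutton et al., 1999; Liu and Jing, 2026), but does not limit the number of changes. Harb et al. (2018) lengthen options by charging for each change, with a termination rule that depends on the running option. Our construction starts from value functions of their kind and removes that dependence. Tsodikovich et al. (2021) study the cost of forgetting the previous action in repeated games with switching costs.

**Covers and Partitions.** Andersen et al. (2012) observed that a random walk on a cycle changes cluster quadratically less often when clusters may overlap. One of our lower bounds is a high-dimensional version of their example, suggested by work on partitions of the torus (Alon and Klartag, 2009). Theorem 3 is an inequality of Cheeger type and uses the rounding of Kleinberg and Tardos (2002). In these settings the walk does not depend on the partition. In Theorem 1 it does.

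**Online Learning.** We take the idea of perturbing scores by random walks from Devroye et al. (2013), who obtain $O(\sqrt{H\log m})$ regret and switches with $m$ experts. The use of exponential perturbations follows Kalai and Vempala (2005), and our rate resembles that for tracking a changing expert (Herbster and Warmuth, 1998). The bounds on switches in this literature assume losses fixed in advance. Here the chosen option determines which scores appear next, so the environment can steer toward ties, and a different argument is needed.

## 3 ANALYSIS: FROM OPTIONS TO ABSTRACT STATES

We convert options by deciding which of them runs in each state.

**Definition 3** (Assignment): *An assignment is a state abstraction $\phi:\mathcal S\to\{1,\dots,m\}$ with $s\in U_{\phi(s)}$ for all $s$. Its option set $\mathcal O_\phi$ contains, for each abstract state $i$, the ϕ-relative option with policy $\pi_i$.*

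The pair $(\phi,\mathcal O_\phi)$ has one abstract policy, which is the schedule $I_t=\phi(s_t)$. We write $V^\phi$ and $N^\phi$ for its value and calls. Its value loss, in the sense of Abel et al. (2020), is $L(\phi,\mathcal O_\phi)=\|V^*-V^\phi\|_\infty$. Using more abstract states cannot help, since merging those that run the same $\pi_i$ preserves value and adds no calls.

**Example.** An agent diffuses on a cycle of length $\sqrt H$. Two options have as domains two opposite arcs, each covering two thirds of the cycle. Holding each option until its arc is left takes $O(1)$ calls. Any assignment must cut the cycle somewhere, and the agent crosses a cut $\Omega(\sqrt H)$ times.

All proofs are in Appendix A.

### 3.1 Main Results

The example is essentially the worst case, even when the options control the dynamics. For $K\ge1$, let

$$B_0=1+2\sqrt{KH\ln(m+1)},\qquad B=B_0+2\sqrt{H\ln|\mathcal S|}.$$

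**Theorem 1.** *(Main Result) Fix an episodic MDP, $m$ options, $K\ge1$ and a price $\mu>0$ per call.*

*(a) There is an assignment $\phi$ such that, for every state $s$ and every schedule $\sigma$ with $N^\sigma(s)\le K$,*

$$V^\phi(s)-\mu N^\phi(s)\ \ge\ V^\sigma(s)-\mu B.$$

*(b) For each start distribution $\rho$, there is an assignment for which the same holds with $\rho$ in place of $s$ and $B_0$ in place of $B$.*

Choosing the price separates the two guarantees.

**Corollary 1.** *Suppose that from each state some schedule is within $\eta$ of optimal and makes at most $K$ calls in expectation. For every $\delta>0$ there is an assignment with*

$$L(\phi,\mathcal O_\phi)\le(1+\delta)\eta,\qquad \|N^\phi\|_\infty\le(1+1/\delta)B.$$

*If $\eta=0$, the bound on calls improves to $B$. If loss and calls are measured at a fixed $\rho$, then $B_0$ replaces $B$.*

The assignment is simple to describe. We compute option values under a switching cost, add to each a bounded random walk indexed by the layer, and give each state to the option with the highest score.

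The analysis makes each crossing pay for itself. When the running option is overtaken, the agent gains the margin by which it was overtaken. The walks have exponential downward steps, so this margin is worth $\mu$ on average, however close the environment arranges the tie.

Both terms of $B$ are needed.

**Theorem 2.** *There is an absolute constant $c>0$ for which the following hold.*

*(a) For all $m\ge2$, $K\ge3$ and $H\ge2$, there are an episodic MDP with rewards in $\{0,1\}$, a start distribution $\rho$ and $m$ options defined everywhere, with two properties. From every state, some schedule is optimal and makes at most $K$ calls in expectation. Every assignment with $V^*(\rho)-V^\phi(\rho)\le H/2000$ has*

$$N^\phi(\rho)\ge c\min\{H,\sqrt{KH\ln m}\}.$$

*(b) For all integers $1\le k\le H/3$, there is an episodic MDP with $|\mathcal S|\le9^kH^2$ and two options defined everywhere, in which every assignment has a state $s$ and a one-call schedule $\sigma$ with*

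$$V^\phi(s)-N^\phi(s)\le V^\sigma(s)-c\sqrt{kH}.$$

Since $N^\phi\le H$ always, part (a) matches Corollary 1 at a fixed start distribution. In part (b), taking $k\ge\ln H$ gives $\ln|\mathcal S|\le5k$. The term $\sqrt{H\ln|\mathcal S|}$ in Theorem 1(a) is therefore necessary even for $m=2$ and $K=1$.

### 3.2 Discounted MDPs

In a discounted MDP, let $H=1/(1-\gamma)$ and weight a call at time $t\ge0$ by $\gamma^t$. The state no longer reveals the time, and the conversion can fail.

**Remark 1.** *For every $\gamma\ge1/2$ there is a deterministic MDP with two options in which an optimal schedule makes fewer than 3 calls. From each non-absorbing state, every assignment either loses at least $H/8$ in value or makes at least $H/8$ calls.*

The obstruction is that two options can push the agent into each other's regions. It disappears when the options agree wherever their domains overlap, as they do when all of them follow one optimal policy.

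**Theorem 3.** *In a finite discounted MDP, suppose each $\pi_i$ is the restriction to $U_i$ of one Markov policy $\pi$. If some schedule has $N^\sigma(\rho)\le K$, then some assignment has $V^\phi=V^\pi$ and $N^\phi(\rho)\le\min\{H,B_0\}$. For $m\ge2$ and $K\ge3$, this is optimal up to a constant factor.*

## 4 HIERARCHICAL ABSTRACTION

We return to episodic MDPs and let options call other options.

**Definition 4** (Option Tree): *An option tree of depth $n$ has $m_j$ nodes at level $j$. The level-1 nodes are the given options, and each node below level $n$ has one parent at the next level. We write $i^{(j)}$ for the level-$j$ ancestor of option $i$, with $i^{(1)}=i$.*

A schedule makes a level-$j$ call at the first step and whenever $I_t^{(j)}$ changes. Let $N_j^\sigma$ be the expected number of these calls.

An assignment $\phi$ defines nested abstractions $\phi^j(s)=\phi(s)^{(j)}$. Give each level-$j$ abstract state one option, which runs the options of its children until the state is left. The result is a hierarchy in the sense of Abel et al. (2020), and its value loss is $\|V^*-V^\phi\|_\infty$.

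### 4.1 Hierarchy Analysis

Converting the levels one at a time would take repeated square roots, because each new call at one level forces a call at all lower levels. Converting them together avoids this.

**Theorem 4.** *Suppose that from each state some schedule is within $\eta$ of optimal and has $N_j^\sigma\le K_j$ for all $j$. Let*

$$B_j=1+2\sqrt{K_jH\ln(m_j+1)}+2\sqrt{H\ln(2|\mathcal S|)}.$$

*For every $\delta>0$ there is an assignment whose hierarchy has value loss at most $(1+\delta)\eta$ and satisfies $\|N_j^\phi\|_\infty\le n(1+1/\delta)B_j$ for all $j$.*

The value loss does not grow with depth, and no relation between the value functions of different levels is assumed.

## 5 DISCUSSION

In episodic MDPs, ϕ-relative options can match the value of arbitrary options while keeping roughly the square root of their duration. In discounted MDPs they can lose temporal abstraction altogether, although the square-root law holds at a fixed start distribution when the options share a policy.

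Our results concern representation and assume a known model. Learning such an assignment from experience is a natural next step. We also leave open whether the factor $n$ in Theorem 4 is needed, and whether the term $\sqrt{H\ln|\mathcal S|}$, which is tight for Theorem 1, is tight for Corollary 1.

## A Proofs

We begin with two lemmas about the perturbations. Every exponential variable below has mean 1.

**Lemma 1.** *Let $\xi$ be exponential, $h\in[0,\infty]$, and $X=\min(\xi,h)+\mathbf 1\{\xi\ge h\}$. Then $\mathbb EX=1$, and $\mathbb Ee^{\beta(X-1)}\le e^{\beta^2}$ for $0\le\beta\le1/2$.*

*Proof.* By memorylessness, $X=\mathbb E[\xi\mid\min(\xi,h)]$. This gives the mean, and Jensen's inequality gives $\mathbb Ee^{\beta(X-1)}\le e^{-\beta}/(1-\beta)\le e^{\beta^2}$. □

**Lemma 2.** *Fix $\theta>0$ and set $a=\ln(1+\theta)/\theta$ and $\Lambda=\ln(m+1)/\theta$. Let $\xi_t(i)$, for $t<H$ and $i\le m$, be independent exponentials. Put $Z_1(i)=0$ and*

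$$Y_t(i)=\min\{Z_t(i)+a,\Lambda\},\quad D_t(i)=Z_t(i)+a-Y_t(i),\quad Z_{t+1}(i)=(Y_t(i)-\xi_t(i))_+.$$

*Then $0\le Z_t(i)\le\Lambda$ and $0\le1-a\le\theta/2$. The total overflow $D=\sum_{t<H}\sum_iD_t(i)$ satisfies $\mathbb ED\le\theta H/2$.*

*Proof.* The range of $Z_t(i)$ is immediate, and the bound on $a$ follows from $\theta-\theta^2/2\le\ln(1+\theta)\le\theta$.

Let $F(z)=(1+\theta)e^{\theta z}-\theta z$, which is increasing on $z\ge0$. For $y\ge0$,

$$\mathbb Ee^{\theta(y-\xi)_+}=\frac{e^{\theta y}+\theta e^{-y}}{1+\theta},\qquad \mathbb E(y-\xi)_+=y-1+e^{-y}.$$

Hence $\mathbb EF((y-\xi)_+)=e^{\theta y}-\theta(y-1)$. Fix $i$ and omit it from the notation. Since $1+\theta=e^{\theta a}$, we have $F(Z_t)=e^{\theta(Y_t+D_t)}-\theta(Y_t+D_t-a)$, and so

$$\mathbb E[F(Z_{t+1})\mid Z_t]-F(Z_t)=e^{\theta Y_t}(1-e^{\theta D_t})+\theta(1-a+D_t)\le\theta(1-a-mD_t).$$

The last step uses $1-e^x\le-x$ and the fact that $e^{\theta Y_t}=m+1$ whenever $D_t>0$. Summing over $t$ and using $F(Z_H)\ge F(0)$ gives $m\sum_t\mathbb ED_t\le H(1-a)$. Now sum over $i$. □

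### Proof of Theorem 1

Divide all rewards by $\mu$, so that $\mu=1$. Take the variables of Lemma 2 with $\theta=\sqrt{K\ln(m+1)/H}$. Then $1+\Lambda K+\theta H=B_0$.

*Values with a switching cost.* Let $r_i$ and $P_i$ be the one-step expected reward and transition kernel of $\pi_i$. Define by backward induction

$$Q(s,i)=r_i(s)+\sum_{s'}P_i(s,s')W(s',i),\qquad W(s)=\max_iQ(s,i),$$

$$W(s,i)=\max\{Q(s,i),\,W(s)-\Lambda\}.$$

The sum is empty on $\mathcal S_H$, and $Q(s,i)=-\infty$ for $s\notin U_i$. These are the Bellman equations when each change of option costs $\Lambda$. Every schedule therefore satisfies

$$W(s)\ge V^\sigma(s)-\Lambda(N^\sigma(s)-1).\tag{1}$$

*The assignment.* For $s\in\mathcal S_t$, let $\Psi(s)=\max_i\{Q(s,i)+Z_t(i)\}$, and let $\phi(s)$ be the least maximizer. Since $\Psi(s)\ge W(s)\ge W(s)-\Lambda+Z_t(i)$, we have

$$\Psi(s)\ge W(s,i)+Z_t(i)\quad\text{for all } i.\tag{2}$$

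*One step.* Run $\phi$ from a state $s$, and write $s_t$ for the state visited in layer $t$. Consider a step with $t<H$. Set $\ell=\phi(s_t)$, $y=Y_t(\ell)$ and $\xi=\xi_t(\ell)$, and define

$$b=\max_{i\ne\ell}\{Q(s_{t+1},i)+Z_{t+1}(i)\},\qquad g=W(s_{t+1},\ell)+y,\qquad h=\max\{0,\min(y,g-b)\}.$$

Here $b=-\infty$ is allowed. Since $Z_{t+1}(\ell)=y-\min(\xi,y)$, inequality (2) gives

$$\Psi(s_{t+1})\ \ge\ \max\{b,\ g-\min(\xi,y)\}\ \ge\ g-\min(\xi,h).$$

If $\phi(s_{t+1})\ne\ell$, then $\Psi(s_{t+1})=b$. The first inequality then forces $\xi\ge g-b$, and hence $\xi\ge h$. With $X_t=\min(\xi,h)+\mathbf 1\{\xi\ge h\}$, we obtain in all cases

$$\Psi(s_{t+1})-\mathbf 1\{\phi(s_{t+1})\ne\ell\}\ \ge\ g-X_t.\tag{3}$$

*Summing the steps.* Hold all the exponentials fixed and take expectations over the trajectory. We have $y=Z_t(\ell)+a-D_t(\ell)$. Also, the mean of $r_\ell(s_t)+W(s_{t+1},\ell)+Z_t(\ell)$ given $s_t$ is $\Psi(s_t)$. So (3) gives

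$$\mathbb E\big[r_\ell(s_t)-\mathbf 1\{\phi(s_{t+1})\ne\ell\}+\Psi(s_{t+1})-\Psi(s_t)\big]\ \ge\ -(1-a)-\mathbb ED_t(\ell)-\mathbb E[X_t-1].$$

Sum over the steps. At the start, $\Psi(s)\ge W(s)$. At the end, $\Psi(s_H)\le r_{\phi(s_H)}(s_H)+\Lambda$. Combining these with (1), every schedule satisfies

$$V^\phi(s)-N^\phi(s)\ \ge\ V^\sigma(s)-1-\Lambda N^\sigma(s)-\frac{\theta H}2-D-\Delta(s),\tag{4}$$

where $\Delta(s)$ is the conditional mean of $\sum_t(X_t-1)$ given all the exponentials.

*Choosing the perturbations.* Now let both the exponentials and the trajectory be random. The trajectory up to $s_{t+1}$ and the index $\ell$ depend only on the transition randomness and on the exponentials with time index below $t$.

Condition on that part of the trajectory, on those exponentials, and on $\xi_t(i)$ for $i\ne\ell$. This fixes $h$ and every earlier $X_{t'}$, while $\xi_t(\ell)$ remains exponential. Applying Lemma 1 step by step, and then Jensen's inequality, gives

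$$\mathbb E\Delta(s)=0,\qquad\mathbb Ee^{\beta\Delta(s)}\le e^{\beta^2H}\quad(0\le\beta\le1/2).\tag{5}$$

For part (b), Lemma 2 and (5) show that some realization has $D+\Delta(\rho)\le\theta H/2$. Averaging (4) over $\rho$ proves the claim.

For part (a), suppose first that $B\ge H$. Let $\phi$ be an optimal deterministic policy of the MDP whose actions are single steps of the available options. Then $V^\phi\ge V^\sigma$ and $N^\phi\le B$, as required.

Otherwise $\beta=\sqrt{\ln|\mathcal S|/H}$ lies in $(0,1/2]$, and (5) gives

$$\mathbb E\max_s\Delta(s)\le\frac1\beta\ln\sum_s\mathbb Ee^{\beta\Delta(s)}\le2\sqrt{H\ln|\mathcal S|}.\tag{6}$$

Some realization therefore has $D+\max_s\Delta(s)\le\theta H/2+2\sqrt{H\ln|\mathcal S|}$. Substituting in (4) completes the proof. □

### Proof of Corollary 1

Theorem 1 gives $(V^*-V^\phi)(s)+\mu N^\phi(s)\le\eta+\mu B$ for all $s$. Both terms on the left are nonnegative. If $\eta>0$, take $\mu=\delta\eta/B$.

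If $\eta=0$, then $N^\phi\le B$ and the loss is at most $\mu B$. There are finitely many assignments, so one of them serves for arbitrarily small $\mu$ and has zero loss. The argument at $\rho$ is identical. □

### Proof of Theorem 2(a)

*Construction.* Let

$$d=\max\{1,\lfloor\log_4m\rfloor\},\qquad J=\lfloor4\sqrt d\rfloor,\qquad j=\big\lceil\sqrt{150H/K}\,/J\big\rceil,\qquad M=jJ.$$

Each layer is a copy of $\mathbb Z_{2M}^d$, and $\rho$ is uniform on the first layer. Every action moves $x$ to $x+v$, with $v$ uniform in $\{\pm1\}^d$. For a vector of angles $\psi$, define

$$f_\psi(x)=\frac1d\sum_{l=1}^d\cos(\pi x_l/M-\psi_l).$$

- If $m\ge4$, let $\psi$ range over $\{0,\pi/2,\pi,3\pi/2\}^d$ and put $C_\psi=\{f_\psi\ge1/2\}$.
- If $m\in\{2,3\}$, let $\psi$ range over $\{0,\pi\}$ and put $C_\psi=\{f_\psi\ge-1/2\}$.

Action $\psi$ earns 1 on $C_\psi$ and 0 elsewhere. Add actions with empty reward sets until there are $m$. Each option repeats one action.

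*A good schedule.* Select $\psi$ to maximize $f_\psi(x)$, hold it until $x$ leaves $C_\psi$, and repeat. The maximum is at least $0.7$ when $m\ge4$, and at least $0$ otherwise. So this schedule always earns 1.

Follow the value of $f_\psi$ for the running option. A transition multiplies it by $\cos(\pi/M)$ in expectation, which lowers it by at most $5/M^2$. When $m\ge4$, each change raises it by at least $0.2$, and its net rise over the episode is at most $0.3$. When $m\le3$, both of these numbers are 1. In either case,

$$N^\sigma\le2.5+25H/M^2\le2.5+K/6\le K.$$

*Every assignment changes often.* Let $\phi_t$ be the restriction of $\phi$ to layer $t$. The state $x$ is uniform in each layer. Put

$$\epsilon_t=\Pr[\phi_t(x)\ne\phi_{t+1}(x+v)],\qquad e_t=\Pr[x\notin C_{\phi_t(x)}].$$

Then $N^\phi(\rho)=1+\sum_{t<H}\epsilon_t$, and the loss is $\sum_te_t$.

Let $u=v-v'$, where $v'$ is an independent copy of $v$. The states $x$ and $x+u$ reach the common successor $x+v$ through the steps $v$ and $v'$. Hence $\Pr[\phi_t(x)\ne\phi_t(x+u)]\le2\epsilon_t$. Repeating the same displacement $j$ times gives

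$$\Pr[\phi_t(x)\ne\phi_t(x+ju)]\le2j\epsilon_t.\tag{7}$$

Let $A_\psi=C_\psi\cap\phi_t^{-1}(\psi)$. Condition on the coset of $2j\,\mathbb Z_{2M}^d$ that contains $x$, and identify it with $\mathbb Z_J^d$. Let $p$ be the conditional probability that $x$ and $x+ju$ lie in a common $A_\psi$.

Each $C_\psi$ has density at most $e^{-d/8}$ in the coset. For $m\ge4$ this is Hoeffding's inequality, as the $d$ cosines are independent with mean zero. For $m\le3$ we have $J=4$, and the density is at most $3/4$.

On the coset, $x\mapsto x+ju$ moves each coordinate independently by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Its Fourier multipliers are $\lambda_\omega=\prod_l\cos^2(\pi\omega_l/J)$. With Fourier coefficients taken under the uniform probability measure,

$$p=\sum_\omega w_\omega\lambda_\omega,\qquad w_\omega=\sum_\psi|\widehat{\mathbf 1}_{A_\psi}(\omega)|^2.$$

The sets $A_\psi$ are disjoint, so Parseval's identity gives $\sum_\omega w_\omega\le1$. Each coefficient is bounded by the density of its set, so $w_\omega\le e^{-d/8}$. By Jensen's inequality and the bound $\cos z\le e^{-z^2/2}$ for $|z|\le\pi/2$,

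$$p^{J^2}\le\sum_\omega w_\omega\lambda_\omega^{J^2}\le e^{-d/8}\Big(\sum_{z\in\mathbb Z}e^{-\pi^2z^2}\Big)^d\le e^{-d/16}.$$

Since $J^2\le16d$, it follows that $p\le e^{-1/256}\le1-1/257$ on every coset.

If $\phi_t(x)=\phi_t(x+ju)$, then either both points lie in a common $A_\psi$ or one of them earns nothing. So (7) gives $2j\epsilon_t\ge1/257-2e_t$. Summing over $t<H$,

$$2jN^\phi(\rho)\ge H/514-H/1000\ge H/1100.$$

Finally, $j\le1+5\sqrt{H/(Kd)}$ and $d=\Theta(\ln m)$. □

### Proof of Theorem 2(b)

Name the options $\iota\in\{+1,-1\}$. Let

$$T=\lfloor H/k\rfloor-2\ge\max\{1,H/(4k)\},\qquad M=\lceil\sqrt{20T}\rceil\le6\sqrt T,\qquad\alpha=\frac1{4M}.$$

*One block.* A block has $T+1$ layers that are copies of $\mathbb Z_M$, followed by one junction state. In the first $T$ layers, option $\iota$ earns $\iota\alpha\cos(2\pi x/M)$, and $x$ moves by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Layer $T+1$ leads to the junction without reward.

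Let $\nu_\iota(x)=(1+\iota\cos(2\pi x/M))/M$ be a distribution on the first layer. Holding option $\iota$ from $\nu_\iota$ earns

$$G=\frac\alpha2\sum_{t=0}^{T-1}\cos^{2t}(\pi/M)\ \ge\ \frac{\alpha T}4\ \ge\ \frac{\sqrt T}{96},$$

because $\cos^{2t}(\pi/M)\ge1-T\pi^2/M^2\ge1/2$.

Fix an assignment. Let $A_\iota$ be its expected reward minus its expected number of changes over the first $T$ transitions from $\nu_\iota$. Then $A_\iota\le\alpha T\le4G$.

We also have $A_++A_-\le0$. Indeed, the average of $\nu_+$ and $\nu_-$ is uniform and stays uniform. On a layer where $\phi$ is constant, the mean reward is zero. On any other layer, some neighbors $x$ and $x+1$ have different labels. Both move to $x$ with probability at least $1/4$, so a change has probability at least $\alpha$, which cancels the reward.

Put $z=\max\{A_+,-4G\}$. Then $|z|\le4G$ and $A_\iota\le\iota z$ for both options. Rounding $z/G$ gives an integer $e\in\{-4,\dots,4\}$ with

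$$A_\iota\le\iota eG+G/2\qquad(\iota=\pm1).\tag{8}$$

*Linking blocks.* Create one block for each word $w$ over $\{-4,\dots,4\}$ of length less than $k$. At the junction of block $we$, option $\iota$ earns $-\iota eG$ and enters block $w$ with distribution $\nu_\iota$. The junction of the empty word begins a reward-free path that pads the horizon to $H$. There are $(9^k-1)/8$ blocks, each with at most $6H^{3/2}$ states, so $|\mathcal S|\le9^kH^2$.

Let $\Gamma=V^\phi-N^\phi+1$, the expected reward minus the expected number of changes. At the junction of the empty word, $\Gamma\le0$. Suppose $\Gamma\le|w|G/2$ at the junction of $w$, where $|w|<k-1$. Choose $e$ to satisfy (8) in block $w$. Whichever option is assigned to the junction of $we$, we then have $\Gamma\le(|w|+1)G/2$ there.

By induction, some block $w$ with $|w|=k-1$ has

$$\tfrac12\big(\Gamma(\nu_+)+\Gamma(\nu_-)\big)\le(k-1)G/2.$$

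Holding option $\iota$ from $\nu_\iota$ in this block until the episode ends earns $kG-\iota G\sum_lw_l$. The average over $\iota$ is $kG$. At some state, a one-call schedule therefore exceeds $V^\phi-N^\phi$ by at least $kG/2\ge\sqrt{kH}/384$. □

### Proof of Remark 1

Take a corridor with positions $0,\dots,M$, where $M=\lceil H\rceil$. One option always steps left and the other always steps right. Stepping off either end earns 0 and leads to an absorbing state without reward. Every other step in the corridor earns 1. Turning only at the ends is optimal and makes at most $1+1/(1-\gamma^M)<3$ calls.

Under an assignment, the agent either steps off or reverses by time $M$. In the first case it loses at least $\gamma^MH$. In the second it alternates between two adjacent positions forever, making at least $\gamma^MH$ calls. Finally, $\gamma^M\ge\gamma^{H+1}\ge1/8$. □

### Proof of Theorem 3

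Every schedule induces the Markov chain $P$ of $\pi$, so $V^\phi=V^\pi$. Also $N^\phi\le H$ for every assignment.

Consider the problem with no rewards and a cost of 1 per change. Its Bellman equations are

$$Q(s,i)=\gamma\sum_{s'}P(s,s')W(s',i),\qquad W(s)=\max_iQ(s,i),\qquad W(s,i)=\max\{Q(s,i),W(s)-1\},$$

with $Q(s,i)=-\infty$ outside $U_i$. As in (1), $W(s)\ge1-N^\sigma(s)$.

*A fractional assignment.* Fix $\beta>\ln(m+1)$. On the simplex of distributions over options, define

$$R(q)=\frac1\beta\sum_i\Big(q_i+\frac1m\Big)\ln\Big(q_i+\frac1m\Big)+\text{const},$$

with the constant chosen so that $\min R=0$. Any two partial derivatives of $R$ differ by at most $\ln(m+1)/\beta<1$, and hence $R\le1$. By Cauchy–Schwarz, its second derivative in a direction $z$ is at least $\|z\|_1^2/(2\beta)$.

Let $q_s$ maximize $\sum_iq_iW(s,i)-R(q)$, and let $F(s)$ be the maximum. Then $F(s)\ge W(s)-1\ge-N^\sigma(s)$. If $q_s(i)>0$, the first-order condition gives $W(s,i)>W(s)-1$. In that case $W(s,i)=Q(s,i)$ and $s\in U_i$.

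*It changes slowly.* Strong convexity gives

$$F(s')\ge\sum_iq_s(i)W(s',i)-R(q_s)+\frac{\|q_s-q_{s'}\|_1^2}{4\beta}.$$

Average over $s'\sim P(s,\cdot)$, multiply by $\gamma$, and use $R\ge0$:

$$\gamma\,\mathbb EF(s')\ge F(s)+\frac\gamma{4\beta}\,\mathbb E\|q_s-q_{s'}\|_1^2.$$

Telescoping from $s_0\sim\rho$ gives $\sum_{t\ge1}\gamma^t\,\mathbb E\|q_{s_t}-q_{s_{t-1}}\|_1^2\le-4\beta F(\rho)\le4\beta K$. By Cauchy–Schwarz,

$$\sum_{t\ge1}\gamma^t\,\mathbb E\|q_{s_t}-q_{s_{t-1}}\|_1\le2\sqrt{\beta KH}.$$

*Rounding.* Kleinberg and Tardos (2002) show that any finite family of distributions $(q_s)$ on a finite set has a joint sample $(\phi(s))$ with $\phi(s)\sim q_s$ and $\Pr[\phi(s)\ne\phi(s')]\le\|q_s-q_{s'}\|_1$ for all $s,s'$. Here such a sample is an assignment, and the chain does not depend on it. Thus $\mathbb EN^\phi(\rho)\le1+2\sqrt{\beta KH}$. There are finitely many assignments, so letting $\beta\downarrow\ln(m+1)$ proves the upper bound.

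*Tightness.* Use the walk from Theorem 2(a) without layers, with a single action and with the sets $C_\psi$ as domains. The schedule given there makes at most $1.5+25\tau/M^2$ expected changes in $\tau$ transitions. Averaging over an independent geometric $\tau$ with $\Pr[\tau\ge t]=\gamma^t$ gives $N^\sigma\le K$. Every assignment has $e_t=0$, so $\epsilon_t\ge1/(514j)$ at each step and $N^\phi(\rho)\ge H/(514j)$. □

### A.1 Hierarchical Analysis

*Proof of Theorem 4.* If $2\sqrt{H\ln(2|\mathcal S|)}\ge H$, the optimal assignment used for the case $B\ge H$ of Theorem 1 suffices. Assume otherwise, and fix prices $\mu_1,\dots,\mu_n>0$.

*The assignment.* For each level $j$, apply Lemma 2 to its $m_j$ nodes with $\theta_j=\sqrt{K_j\ln(m_j+1)/H}$, independently across levels. Write $a_j$, $\Lambda_j$ and $D^j$ for the resulting constants and total overflow. For options $i$ and $i'$, set

$$z_t(i)=\sum_j\mu_jZ_t(i^{(j)}),\qquad d(i,i')=\sum_j\mu_j\Lambda_j\mathbf 1\{i^{(j)}\ne i'^{(j)}\}.$$

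Define $Q$ and $W(s)$ as in Theorem 1, now with $W(s,i)=\max_{i'}\{Q(s,i')-d(i,i')\}$. Then

$$W(s)\ge V^\sigma(s)-\sum_j\mu_j\Lambda_j(N_j^\sigma(s)-1).$$

For $s\in\mathcal S_t$, let $\Psi(s)=\max_i\{Q(s,i)+z_t(i)\}$, with least maximizer $\phi(s)$. Since $z_t(i)-z_t(i')\le d(i,i')$, we have $\Psi(s)\ge W(s,i)+z_t(i)$ for all $i$.

*One step.* Fix a level $j$ and a step with $\ell=\phi(s_t)$. For every level $k$, write $\xi_t^k=\xi_t(\ell^{(k)})$. Let $y=Y_t(\ell^{(j)})$, and let $b$ be the highest score at $s_{t+1}$ among options $i$ with $i^{(j)}\ne\ell^{(j)}$. Put

$$g=W(s_{t+1},\ell)+z_{t+1}(\ell)+\mu_j\min(\xi_t^j,y),\qquad h=\max\{0,\min(y,(g-b)/\mu_j)\}.$$

None of $b$, $g$ and $h$ depends on $\xi_t^j$. With $X_t^j=\min(\xi_t^j,h)+\mathbf 1\{\xi_t^j\ge h\}$, the argument for (3) gives

$$\Psi(s_{t+1})-\mu_j\mathbf 1\{\phi(s_{t+1})^{(j)}\ne\ell^{(j)}\}\ge g-\mu_jX_t^j.$$

The recursion in Lemma 2 also gives

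$$g\ge W(s_{t+1},\ell)+z_t(\ell)+\sum_k\mu_k\big(a_k-D_t(\ell^{(k)})\big)-\sum_{k\ne j}\mu_k\xi_t^k.$$

*Summing the steps.* For each start state, consider the conditional means of $\sum_t(X_t^k-1)$ and of $\sum_t(\xi_t^k-1)$ given all the exponentials. Let $\Delta_k$ be the largest of these $2|\mathcal S|$ quantities. Lemma 1 covers both sums, the second with $h=\infty$. So the argument for (5) and (6) gives $\mathbb E\Delta_k\le2\sqrt{H\ln(2|\mathcal S|)}$.

Telescope as in (4), comparing with the schedule in the hypothesis. For every $s$ and $j$,

$$V^*(s)-V^\phi(s)+\mu_j(N_j^\phi(s)-1)\le\eta+\sum_k\mu_k\Big(\Lambda_kK_k+\frac{\theta_kH}2+D^k+\Delta_k\Big).$$

The right side depends on neither $s$ nor $j$, and its mean is at most $\eta+\sum_k\mu_k(B_k-1)$.

Given $\varepsilon>0$, set $\mu_k=\varepsilon/(nB_k)$ and choose a realization in which the right side is at most its mean. Then for all $s$ and $j$,

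$$V^*(s)-V^\phi(s)+\frac{\varepsilon N_j^\phi(s)}{nB_j}\le\eta+\varepsilon.$$

If $\eta>0$, take $\varepsilon=\delta\eta$. If $\eta=0$, let $\varepsilon\downarrow0$ as in the proof of Corollary 1. □
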